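\documentclass[10pt]{scrartcl}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage}
\usepackage{enumerate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\begin{document}

\title{Optimal Warping Paths are isolated for most Perturbations of a Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jain and Schultz proved that, under squared error local costs, ties between warping paths occur only on a set of measure zero. Their theorem does not cover a given time series, and it does not say by how much the optimal path wins. We settle both points. Fix any univariate time series of length $m$ whose consecutive elements differ by at least $\kappa$, and let a second one consist of $n$ independent elements with densities at most $\phi$. Then the two best warping paths differ in cost by at most $\eps$ with probability $O(mn\phi(\sqrt{\eps}+\eps/\kappa))$. This bound is optimal in all five parameters up to an absolute constant. For multivariate time series the bound becomes linear in $\eps$. We also characterize the time series for which all path costs are distinct against almost every partner. Finally, Jain and Schultz asked how many zero sets of quadratic forms make up the set of pairs with several optimal paths. For two time series of length $n$ we show that this number is $\tau^{4n-o(n)}$ in every dimension, where $\tau = 1.839\ldots$ is the tribonacci constant.
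\end{abstract}

\section{Introduction}

\subsection{Dynamic time warping}

Two recordings of the same process rarely run at the same pace. Dynamic time warping (DTW) compensates for this by repeating elements of either recording before comparing them \cite{Sakoe1978}. The pattern of repetitions is described by a warping path, and the cost of the path is the total squared error that remains. A path of least cost is called optimal. The number of candidates is exponential in the length of the time series \cite{Banderier2005}, and several of them can be optimal at once.

\subsection{The problem of near ties}

Methods for averaging \cite{Petitjean2011,Schultz2018} and classifying \cite{Jain2018} time series move a parameter time series in a direction that is read off from an optimal warping path. A tie between optimal paths makes this direction ambiguous. Jain and Schultz \cite{Jain2017} showed that ties are exceptional. Their main theorem states that the pairs $(x,y)$ admitting two warping paths of equal cost form a set of Lebesgue measure zero. We know of no later work that sharpens this theorem.

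The theorem leaves two issues open:
\begin{itemize}
\itemsep0em
\item In learning, the input $x$ is given and only the parameter $y$ varies. A statement about almost all pairs carries no information about a given $x$, or even about all integer-valued $x$.
\item A unique optimal path may win by a margin so small that a rounding error reverses the outcome.
\end{itemize}
The second issue is a real concern. For bounded data, exponentially many path costs share an interval of linear length, so some of them are always exponentially close. We want to know how often this happens to the two smallest costs.

\subsection{Isolation}

A solution of an optimization problem is isolated if it beats every other solution by a margin. The isolation lemma of Mulmuley, Vazirani, and Vazirani \cite{Mulmuley1987} shows that independent random weights are likely to isolate a minimizer of a linear objective, however many feasible solutions there are. Beier and V\"ocking \cite{Beier2006} bounded the margin, which they call the winner gap, for independent weights with bounded densities. We adopt their model of randomness, which includes the Gaussian perturbations of smoothed analysis \cite{Spielman2004}. We also follow these works in exposing one random variable at a time.

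Their results do not apply to DTW. The cost of a warping path is linear in the $mn$ local costs, but these are strongly dependent, being quadratic functions of only $n$ random elements. The answer is also different. In the linear theory a gap below $\eps$ has probability $O(\eps)$, whereas for univariate time series the correct order turns out to be $\sqrt{\eps}$.

\subsection{Contributions}

Let $x$ be a fixed time series of length $m$ whose consecutive elements are at least $\kappa$ apart. Let $y$ be a random time series of length $n$ whose coordinates are independent with densities at most $\phi$. For univariate time series, our main result (Theorems \ref{theorem:gap} and \ref{theorem:sharp}) reads as follows:
\begin{quote}\em
The worst-case probability that the optimal warping path wins by at most $\eps$ is
\[
\Theta\big(\min\{1,\; mn\phi(\sqrt{\eps}+\eps/\kappa)\}\big).
\]
\end{quote}
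For multivariate time series, $\sqrt{\eps}$ can be replaced by $\phi\eps\log m$ in the upper bound. Two further results complete the picture: (i) all warping paths have distinct costs for almost every $y$ if and only if the elements of $x$ are pairwise distinct, provided that $n\geq 3$ (Theorem \ref{theorem:slice}), and (ii) for $m=n$ it takes $\tau^{4n-o(n)}$ of the zero sets considered in \cite{Jain2017} to cover all pairs with several optimal paths (Theorem \ref{theorem:count}). Theorem \ref{theorem:slice} implies the main theorem of \cite{Jain2017}. Theorem \ref{theorem:count} answers the open question of that article up to a subexponential factor.

\section{Background}

This section fixes the notation for warping paths and then describes the random model.

\subsection{Time Series and Warping Paths}

We largely keep the notation of \cite{Jain2017}. Let $\F=\R^d$ with Euclidean norm $\norm{\cdot}$, and write $[m]=\{1,\ldots,m\}$. A \emph{time series} of length $m$ is an element $x=(x_1,\ldots,x_m)$ of $\F^m$. It is \emph{univariate} if $d=1$.

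A \emph{warping path} is a sequence of points of $[m]\times[n]$ that leads from $(1,1)$ to $(m,n)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. We call $i$ the \emph{row} and $j$ the \emph{column} of the point $(i,j)$. The set of warping paths is $\cP_{m,n}$. The \emph{cost} of $p\in\cP_{m,n}$ for $x\in\F^m$ and $y\in\F^n$ is
\[
C_p(x,y)=\sum_{(i,j)\in p}\norm{x_i-y_j}^2,
\]
and $\cP_*(x,y)$ is the set of paths of least cost. Assume $m,n\geq 2$ and list the costs of all paths with multiplicity as $C_{(1)}\leq C_{(2)}\leq\cdots$. The \emph{gap} of $x$ and $y$ is
\[
\Gamma(x,y)=C_{(2)}-C_{(1)}.
\]
For $p\neq q$ let $\cZ_{pq}\subseteq\F^m\times\F^n$ be the zero set of the quadratic form $C_p-C_q$. The \emph{multi-path set} and the \emph{multi optimal-path set} are
\[
\cN=\bigcup_{p\neq q}\cZ_{pq}
\qquad\text{and}\qquad
\cN^*=\{(x,y) : \Gamma(x,y)=0\}\subseteq\cN.
\]
With $\mu$ denoting Lebesgue measure, the main theorem of \cite{Jain2017} is the statement $\mu(\cN)=0$.

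\subsection{Probabilistic Concepts}

A random time series $y\in\F^n$ is \emph{$\phi$-bounded} if its $nd$ real coordinates are independent and each has a density bounded by $\phi$. The densities may differ from one another, and their supports are arbitrary. For example, adding independent Gaussian noise of variance $\sigma^2$ to every coordinate of any time series gives a $\phi$-bounded time series with $\phi=1/(\sigma\sqrt{2\pi})$.

The fixed time series $x\in\F^m$ enters our bounds only through its length and its \emph{separation}
\[
\kappa(x)=\min_{1\leq i<m}\norm{x_{i+1}-x_i}_\infty.
\]
Thus $\kappa(x)>0$ means that no two consecutive elements of $x$ coincide.

\section{Results}

We begin with the bound on the gap and its optimality. Next we turn to ties between arbitrary paths and to the number of zero sets that form $\cN^*$. A discussion closes the section. We assume $m,n\geq 2$ throughout, and all proofs are given in the appendix.

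\begin{theorem}\label{theorem:gap}
Let $x\in\F^m$ satisfy $\kappa(x)\geq\kappa>0$, and let $y\in\F^n$ be $\phi$-bounded. Then for every $\eps>0$,
\[
\Prob\big(\Gamma(x,y)\leq\eps\big)\leq
\begin{cases}
mn\phi\,\big(480\sqrt{\eps}+\eps/\kappa\big) & \text{if } d=1,\\[0.5ex]
mn\phi\,\big(19\,\phi\,\eps\log_2 m+\eps/\kappa\big) & \text{if } d\geq 2.
\end{cases}
\]
\end{theorem}

Neither the magnitude of the data nor the number of warping paths appears in these bounds. If both time series are random, the separation disappears as well.

\begin{corollary}\label{cor:both}
Let $x\in\F^m$ and $y\in\F^n$ be independent and $\phi$-bounded. Then $\Prob(\Gamma(x,y)\leq\eps)$ is at most $483\,mn\phi\sqrt{\eps}$ if $d=1$, and at most $23\,mn\phi^2\eps\log_2 m$ if $d\geq 2$.
\end{corollary}

We have not tried to optimize the numerical constants. The next theorem shows that nothing else can be improved in the univariate case of Theorem \ref{theorem:gap}.

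\begin{theorem}\label{theorem:sharp}
Let $m,n\geq 7$ and $\phi,\kappa,\eps>0$. In each of the following cases there are a time series $x\in\F^m$ with $\kappa(x)=\kappa$ and a $\phi$-bounded $y\in\F^n$ that satisfy the stated inequality.
\begin{enumerate}[(a)]
\itemsep0em
\item For $d=1$: \quad $\Prob(\Gamma(x,y)\leq\eps)\geq\min\{1/4,\; mn\phi\sqrt{\eps}/135\}$.
\item For every $d\geq 1$: \quad $\Prob(\Gamma(x,y)\leq\eps)\geq\min\{1/4,\; mn\phi\eps/(270\kappa)\}$.
\end{enumerate}
\end{theorem}

For $d\geq 2$, part (b) shows that the linear dependence on $\eps$ is optimal. It matches Theorem \ref{theorem:gap} up to a factor $O(\log m)$ if $\kappa\phi\leq 1$, and up to a constant if $\kappa\phi\log_2 m\leq 1$.

\medskip

We return to exact ties, now for a fixed $x$. Consider the slices $\cN(x)=\{y : (x,y)\in\cN\}$ and $\cN^*(x)=\{y : (x,y)\in\cN^*\}$.

\begin{theorem}\label{theorem:slice}
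Let $x\in\F^m$.
\begin{enumerate}[(a)]
\itemsep0em
\item If no two consecutive elements of $x$ coincide, then $\mu(\cN^*(x))=0$.
\item If no two elements of $x$ coincide, then $\mu(\cN(x))=0$.
\item If two elements of $x$ coincide and $n\geq 3$, then $\cN(x)=\F^n$.
\end{enumerate}
\end{theorem}

Almost every $x$ has pairwise distinct elements, so part (b) and Fubini's theorem give $\mu(\cN)=0$. Part (c) shows that (a) cannot be obtained from the inclusion $\cN^*\subseteq\cN$. For $x=(0,1,0)$ and $n\geq 3$, say, some two paths tie for every $y$, and yet the optimal path is unique for almost every $y$.

\medskip

Finally, we consider the geometry of $\cN^*$. The set $\cN$ is a union of $D=\binom{\abs{\cP_{m,n}}}{2}$ zero sets. Jain and Schultz \cite[Section 3]{Jain2017} ask for the number $D^*$ of zero sets that form $\cN^*$. We define $D^*$ as the least number of sets $\cZ_{pq}$ whose union contains $\cN^*$. Remark \ref{remark:count} treats another reading of the question. Let $\tau=1.839\ldots$ be the real root of $\tau^3=\tau^2+\tau+1$.

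\begin{theorem}\label{theorem:count}
There is an absolute constant $c$ such that for $m=n$ and every $d\geq 1$,
\[
\tau^{4n-c\sqrt{n}\log n}\;\leq\; D^*\;\leq\;\tau^{4n}.
\]
\end{theorem}

Hence $(D^*)^{1/n}$ tends to $\tau^4\approx 11.44$, while $D^{1/n}$ tends to $(3+2\sqrt{2})^2\approx 33.97$ \cite{Banderier2005}. Only an exponentially small fraction of the zero sets is needed. Their number is still exponential, so the factor $mn$ in Theorem \ref{theorem:gap} cannot be obtained by counting zero sets.

\subsection{Discussion}

We describe what the results mean for learning and for numerical computation.

\subsubsection{Learning}

Take any finite training set in which no time series has two equal consecutive elements. By Theorem \ref{theorem:slice}(a), almost every parameter time series has a unique optimal warping path to each training example. This covers quantized data, which the almost-everywhere statement for pairs does not reach.

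Theorem \ref{theorem:gap} adds a margin. Suppose that the current parameter is perturbed by fresh Gaussian noise before an update. Conditionally on the past, the perturbed parameter is $\phi$-bounded. With probability at least $1-\omega$, its gap to the current input is therefore at least an inverse polynomial in $m$, $n$, $\phi$, $1/\kappa$, and $1/\omega$.

\subsubsection{Finite Precision and Soft-DTW}

Let $x$ and $y$ be independent, univariate, and $\phi$-bounded with values in $[0,1]$. Moving every element by at most $r\leq 1$ changes a local cost by at most $8r$ and a path cost by at most $8(m+n)r$. By Corollary \ref{cor:both}, with probability at least
\[
1-2000\,mn\phi\sqrt{(m+n)r}
\]
one and the same path is the unique optimum under all such moves. Thus $O(\log(mn\phi/\omega))$ bits per element determine the optimal path with probability at least $1-\omega$.

Soft-DTW \cite{Cuturi2017} gives a path $p$ a probability proportional to $\exp(-C_p/\gamma)$. Since $\abs{\cP_{m,n}}\leq 3^{m+n}$, an optimal path receives probability at least $1-3^{m+n}e^{-\Gamma/\gamma}$. In the setting of Theorem \ref{theorem:gap}, an inverse polynomial temperature $\gamma$ is therefore likely to concentrate the distribution on a single path.

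\subsubsection{Comments}

Two remarks concern the hypotheses and definitions used above.

\begin{remark}\em
The condition $\kappa(x)>0$ cannot be dropped from Theorems \ref{theorem:gap} and \ref{theorem:slice}(a). For $x=(0,0)$ and $n=3$, both paths with three points are optimal for every $y$.
\end{remark}

\begin{remark}\label{remark:count}\em
One may instead count the pairs $\{p,q\}$, $p\neq q$, that equal $\cP_*(x,y)$ for some $x$ and $y$. This number obeys the same bounds as $D^*$ in Theorem \ref{theorem:count}; see the end of Section \ref{subsec:count}.
\end{remark}

\section{Conclusion}

Randomness in one of the two time series suffices to make the optimal warping path unique and to separate it from all other paths by an inverse polynomial margin. This holds although ties between optimal paths are spread over $\tau^{4n-o(n)}$ quadrics. For a fixed univariate time series, the worst-case probability of a small margin is determined up to a constant factor. We leave open whether the logarithm in the multivariate bound is necessary, whether the factor $mn$ can be lowered when both time series are random, and what the exact value of $D^*$ is.

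\appendix
\section{Proofs}

Section \ref{subsec:prelim} reduces a small gap to an event in a single column. Section \ref{subsec:uni} proves Theorem \ref{theorem:gap} for univariate time series, and Section \ref{subsec:multi} treats multivariate time series and Corollary \ref{cor:both}. The remaining sections prove Theorems \ref{theorem:sharp}, \ref{theorem:slice}, and \ref{theorem:count}.

\subsection{Preliminaries}\label{subsec:prelim}

There are finitely many path costs, and they are continuous and homogeneous of degree two. Hence, for every pair $z_0=(x,y)$ and every $\lambda>0$,
\begin{equation}\label{eq:stable}
\cP_*(\lambda z_0)=\cP_*(z_0)
\qquad\text{and}\qquad
\cP_*(z)\subseteq\cP_*(z_0)\ \text{ for all $z$ near $z_0$}.
\end{equation}

For rows $a\leq b$ we write $[a,b]=\{a,\ldots,b\}$ and call $b-a+1$ the \emph{length} of this interval. The rows that a path $p$ visits in column $j$ form an interval $I_j=I_j(p)=[a_j,b_j]$. A sequence of $n$ non-empty intervals in $[m]$ arises from a path if and only if
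\begin{equation}\label{eq:intervals}
a_1=1,\qquad b_n=m,\qquad a_{j+1}\in\{b_j,\,b_j+1\}\quad\text{for } j<n.
\end{equation}
In particular, in the first column in which two paths differ, the starts of their intervals differ by at most one.

\medskip

Fix $x$, a column $j$, and all elements of $y$ except $t=y_j$. The \emph{admissible starts} are all $a\in[m]$ if $j>1$, and only $a=1$ if $j=1$. The \emph{admissible ends} are all $b\in[m]$ if $j<n$, and only $b=m$ if $j=n$. An interval occurs as $I_j(p)$ for some $p$ exactly if its start and end are admissible. We then call the interval admissible.

By \eqref{eq:intervals}, the choices for the columns before $j$ depend only on the start $a$, and those for the columns after $j$ depend only on the end $b$. Let $A_a$ and $B_b$ be the least costs of these two parts, where an empty part has cost zero. They do not depend on $t$. The least cost of a path with $I_j=[a,b]$ is
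\begin{equation}\label{eq:split}
f_{[a,b]}(t)=A_a+\sum_{i=a}^b\norm{x_i-t}^2+B_b=u_a(t)+v_b(t),
\end{equation}
where
\[
u_a(t)=A_a-\sum_{i<a}\norm{x_i-t}^2,
\qquad
v_b(t)=B_b+\sum_{i\leq b}\norm{x_i-t}^2.
\]
We say that a function $K\norm{t}^2+(\text{affine in }t)$ has \emph{curvature} $K$. The curvatures of $f_I$, $u_a$, and $v_b$ are $\abs{I}$, $1-a$, and $b$. Let $F=\min_I f_I$, the minimum being over admissible intervals. An admissible interval $I$ is \emph{near-optimal} at $t$ if $f_I(t)\leq F(t)+\eps$. Any two near-optimal intervals $I,I'$ satisfy $\abs{f_I(t)-f_{I'}(t)}\leq\eps$.

\begin{lemma}\label{lemma:types}
If $\Gamma(x,y)\leq\eps$, then some column $j$ has two intervals of one of the following types that are both near-optimal at $t=y_j$:
\begin{enumerate}[(T1)]
\itemsep0em
\item $[a,a]$ and $[a+1,a+1]$;
\item $[a,b]$ and $[a+1,b]$ with $a<b$;
\item $[a,a]$ and $[a+1,b]$ with $a+2\leq b$;
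\item $[a,b]$ and $[a,b']$ with $b<b'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take an optimal path and a different path whose cost is larger by at most $\eps$. Let $j$ be the first column in which they differ. Their intervals in this column are near-optimal. If the starts agree, the pair has type (T4). Otherwise the intervals are $[a,b]$ and $[a+1,b']$ in some order. If $b=a$, the pair has type (T1) or (T3). If $b>a$, then $[a+1,b]$ and $[a,b']$ are admissible, and at $t=y_j$ equation \eqref{eq:split} gives
\[
f_{[a+1,b]}+f_{[a,b']}=f_{[a,b]}+f_{[a+1,b']}\leq 2F+\eps.
\]
Since $f_{[a,b']}\geq F$, the interval $[a+1,b]$ is near-optimal. Together with $[a,b]$ it forms a pair of type (T2).
\end{proof}

Type (T1) can be handled in all dimensions at once. Put $\kappa_a=\norm{x_{a+1}-x_a}_\infty$. The function $f_{[a,a]}-f_{[a+1,a+1]}$ is affine with gradient $2(x_{a+1}-x_a)$. Choose a coordinate of $t$ in which its slope is $\pm 2\kappa_a$, and condition on the other coordinates. The function then lies in $[-\eps,\eps]$ on an interval of length $\eps/\kappa_a$. For $\phi$-bounded $y$ and every column $j$ we obtain
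\begin{equation}\label{eq:T1}
\Prob\big(\text{(T1) occurs in column $j$}\big)\leq\sum_{a=1}^{m-1}\min\{1,\,\phi\eps/\kappa_a\}.
\end{equation}
Under the assumptions of Theorem \ref{theorem:gap}, this is at most $m\phi\eps/\kappa$. For the other types we use the following estimates.

\begin{lemma}\label{lemma:band}
Let $K>0$.
\begin{enumerate}[(a)]
\itemsep0em
\item If $h:\R\to\R$ is the maximum of finitely many functions of curvature at least $K$, then the set $\{\abs{h}\leq\eps\}$ has measure at most $\sqrt{8\eps/K}$.
\item If $h:\R^2\to\R$ has curvature $K$, then the set $\{\abs{h}\leq\eps\}$ has area at most $2\pi\eps/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $h(t)-Kt^2$ is convex, so $h$ is convex and has a minimizer $t_0$. For $t_0\leq s<t$ the right derivative of $h$ at $s$ is non-negative, and therefore $h(t)\geq h(s)+K(t-s)^2$. So the part of $\{\abs{h}\leq\eps\}$ to the right of $t_0$ has diameter at most $\sqrt{2\eps/K}$. The same holds on the left.

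(b) Write $h(t)=K\norm{t-t_0}^2+h(t_0)$. The condition $\abs{h}\leq\eps$ confines $\norm{t-t_0}^2$ to an interval of length $2\eps/K$.
\end{proof}

We also need the bound for Davenport--Schinzel sequences of order two \cite{Sharir1995}.

\begin{lemma}\label{lemma:ds}
Consider $K$ continuous functions on $\R$, any two of which agree in at most two points. Then $\R$ can be cut into at most $2K-1$ intervals, on each of which one of the functions is minimal throughout.
\end{lemma}

\subsection{Proof of Theorem \ref{theorem:gap} for Univariate Time Series}\label{subsec:uni}

Let $d=1$. Fix a column $j$ and all elements of $y$ except $t=y_j$. We show that the set of $t$ at which a near-optimal pair of type (T2), (T3), or (T4) exists has measure at most $480\,m\sqrt{\eps}$. Treating each pair separately would cost too much. Instead, we compare one interval with many shorter intervals at once, using Lemma \ref{lemma:band}(a).

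Let $\ell<\ell'$ be the lengths of the two intervals. Pairs of type (T3) satisfy $\ell'\geq 2\ell$, so the following three cases are exhaustive. The letter $K$ ranges over $1,2,4,\ldots$, and we use $\sum_K K^{-1/2}=2+\sqrt{2}$.

\medskip\noindent
\emph{Case 1: type (T2).} Here $\abs{u_a(t)-u_{a+1}(t)}\leq\eps$ for some $a$, and $u_a-u_{a+1}$ has curvature one. These $t$ form a set of measure at most $m\sqrt{8\eps}$.

\medskip\noindent
\emph{Case 2: type (T4) with $\ell'<2\ell$.} Let the intervals be $[a,b]$ and $[a,b']$, and choose $K$ with $K\leq b'-b<2K$. Define
\[
h_{b',K}=v_{b'}-\min\{v_e : b'-2K<e\leq b'-K\}.
\]
We have $2K\leq 2(\ell'-\ell)\leq\ell'=b'-a+1$. Hence every $e$ in the minimum satisfies $e\geq a$. It is also an admissible end, because type (T4) requires $j<n$. So $u_a(t)+v_e(t)\geq F(t)$ for all these $e$, and $b$ is one of them. It follows that both $u_a(t)+v_{b'}(t)$ and $u_a(t)+\min_e v_e(t)$ lie between $F(t)$ and $F(t)+\eps$. Thus $\abs{h_{b',K}(t)}\leq\eps$.

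The function $h_{b',K}$ depends neither on $a$ nor on $b$. It is the maximum of the functions $v_{b'}-v_e$, which have curvature $b'-e\geq K$. Summing Lemma \ref{lemma:band}(a) over $b'$ and $K$, this case contributes measure at most $(2+\sqrt{2})\,m\sqrt{8\eps}$.

\medskip\noindent
\emph{Case 3: $\ell'\geq 2\ell$.} Let $I$ be the shorter and $I'=[a',b']$ the longer interval. Since $\ell'\geq 2$, we can choose $K$ with
\[
6K-4\leq\ell'<12K-4.
\]
Partition $[m]$ into consecutive blocks of $K$ rows, the last of which may be shorter. Let $R$ and $R'$ be the blocks that contain $a'$ and $b'$. From $K\leq b'-a'\leq 12K$ we see that $R'$ is one of the twelve blocks following $R$. In particular $R$ is a full block. For a given $K$, at most $12m/K$ pairs $(R,R')$ can therefore occur.

Consider the admissible intervals that start in $R$ and end in $R'$. By \eqref{eq:split}, the minimum of their cost functions is $\min_a u_a+\min_b v_b$, where $a$ runs over the admissible starts in $R$ and $b$ over the admissible ends in $R'$. The $u_a$ have distinct curvatures, and so do the $v_b$. We apply Lemma \ref{lemma:ds} to both minima and overlay the two subdivisions of $\R$. This yields a list of at most $4K$ of these intervals such that, at every point of $\R$, one member of the list attains the minimum. The list depends only on $K$, $R$, and $R'$. For a given $K$, all lists together contain at most $48m$ intervals.

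Let $J$ be a member of the list that attains the minimum at $t$. Then $f_J(t)\leq f_{I'}(t)$, so $J$ is near-optimal. Moreover,
\[
\abs{J}\geq\ell'-2(K-1)\geq\ell+\frac{\ell'}{2}-2K+2\geq\ell+K.
\]
Hence the near-optimal interval $I$ takes part in the minimum in
\[
h_{J,K}=f_J-\min\{f_{J'} : J'\text{ admissible},\ \abs{J'}\leq\abs{J}-K\},
\]
and we get $\abs{h_{J,K}(t)}\leq\eps$. The function $h_{J,K}$ is a maximum of functions of curvature at least $K$. Summing Lemma \ref{lemma:band}(a) over $J$ and $K$, this case contributes measure at most $48(2+\sqrt{2})\,m\sqrt{8\eps}$.

\medskip

The three cases add up to at most
\[
\big(1+49(2+\sqrt{2})\big)\,m\sqrt{8\eps}<480\,m\sqrt{\eps}.
\]
Given the other elements, $y_j$ has density at most $\phi$. So types (T2)--(T4) occur in column $j$ with probability at most $480\,m\phi\sqrt{\eps}$. We add \eqref{eq:T1}, sum over the $n$ columns, and apply Lemma \ref{lemma:types}. \qed

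\subsection{Multivariate Time Series and Corollary \ref{cor:both}}\label{subsec:multi}

\noindent
\textbf{Proof of Theorem \ref{theorem:gap} for $d\geq 2$:}\\
Fix a column $j$ and all coordinates of $y$ except the first two coordinates of $y_j$. These two have a joint density of at most $\phi^2$. A near-optimal pair of type (T2), (T3), or (T4) forces $\abs{h(y_j)}\leq\eps$, where $h$ is, respectively,
\[
u_a-u_{a+1},\qquad f_{[a+1,b]}-f_{[a,a]},\qquad v_{b'}-v_b.
\]
The curvatures are $1$, $b-a-1$, and $b'-b$. Each of the three families contains at most $m$ functions of any given curvature. By Lemma \ref{lemma:band}(b), types (T2)--(T4) occur in column $j$ with probability at most
\[
2\pi\phi^2\eps\, m\Big(1+2\sum_{k=1}^{m-1}\frac{1}{k}\Big)\leq 6\pi\, m\phi^2\eps\log_2 m\leq 19\, m\phi^2\eps\log_2 m,
\]
where we used $1/k\leq\log_2(1+1/k)$. Again we add \eqref{eq:T1} and sum over the columns. \qed

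\medskip\noindent
\textbf{Proof of Corollary \ref{cor:both}:}\\
The bounds for types (T2)--(T4) hold for every $x$. It remains to average the terms of \eqref{eq:T1} over $x$. If $d=1$, then $\Prob(\kappa_a\leq\sqrt{\eps})\leq 2\phi\sqrt{\eps}$, so each term has expectation at most $3\phi\sqrt{\eps}$. If $d\geq 2$, then $\Prob(\kappa_a\leq s)\leq(2\phi s)^2$ for all $s>0$. The expectation of $1/\kappa_a$ is then at most $\int_0^\infty\min\{1,4\phi^2/r^2\}\,dr=4\phi$, so each term has expectation at most $4\phi^2\eps$. \qed

\subsection{Proof of Theorem \ref{theorem:sharp}}

We construct time series in which any one of $\Omega(n)$ elements of $y$ can steer the optimal path to any one of $\Omega(m)$ places in $x$. Large values are used to force the coarse shape of the path, a device familiar from hardness reductions for DTW \cite{Bringmann2015}. Put
\[
M=\lfloor(m-4)/3\rfloor,\qquad N=\lfloor(n+2)/9\rfloor.
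\]
For $m,n\geq 7$ we have $M\geq m/9$ and $N\geq n/15$, so $MN\geq mn/135$.

\begin{lemma}\label{lemma:gadget}
Let $m,n\geq 7$ and $g\in\{2,3\}$. There are $\bar{x}\in\R^m$, $\bar{y}\in\R^n$, distinct numbers $\xi_1,\ldots,\xi_M$, rows $i_1,\ldots,i_M$, and distinct columns $j_1,\ldots,j_N$ with the following properties:
\begin{enumerate}[(i)]
\itemsep0em
\item $\bar{x}_{i_r}=\bar{x}_{i_r+1}=\xi_r$ for all $r\in[M]$, and no other consecutive elements of $\bar{x}$ coincide.
\item Let $r\in[M]$ and $s\in[N]$. If the single element $\bar{y}_{j_s}$ is replaced by $\xi_r$, then every optimal path satisfies $I_{j_s-1}=\{i_r\}$ and $I_{j_s+1}=\{i_r+g-1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ depend only on $m$ and $n$.

\medskip\noindent
\emph{Step 1: selecting the row.} Let $\theta>0$ be small. For $k\geq 1$ put $\xi_k=-k\theta$ and $\rho_k=\theta^{3/2}-\xi_k^2/2$. Define groups
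\[
G_k=(\xi_k,\xi_k)\ \text{ if } g=2,
\qquad
G_k=(\xi_k,\xi_k,\xi_k+\rho_k)\ \text{ if } g=3,
\]
and let
\[
w=(0,G_1,\ldots,G_M,\xi_{M+1},\xi_{M+2},\ldots)\in\R^{m-2}.
\]
At least one element follows $G_M$. For small $\theta$ we have $\rho_k>0$ for all $k\in[M]$. Fix $r\in[M]$. We claim that every optimal path between $w$ and $(0,-1,\xi_r,1,0)$ has $I_2=\{a\}$ and $I_4=\{b\}$, where $a$ and $b$ are the first and last row of $G_r$.

The cost of any path is $\abs{I_2}+\abs{I_4}+O(\theta)$. So an optimal path has $I_2=\{a\}$ and $I_4=\{b\}$ for some $a\leq b$. The cost of such a path is
\begin{equation}\label{eq:first-order}
2-2(w_b-w_a)+O(\theta^2).
\end{equation}
The rows before $a$ lie in column $1$ and the rows after $b$ lie in column $5$. Hence the cost is at least
\begin{equation}\label{eq:exact}
\sum_{i<a}w_i^2+(w_a+1)^2+\sum_{i\in I_3}(w_i-\xi_r)^2+(w_b-1)^2+\sum_{i>b}w_i^2,
\end{equation}
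and this value is attained if $1<a$ and $b<m-2$. Here $I_3$ is any non-empty subinterval of $[a,b]$ that contains all rows strictly between $a$ and $b$. If $a<b$ do not belong to a common group, then $w_b-w_a\leq-\theta+\theta^{3/2}$. By \eqref{eq:first-order}, this is worse than a choice with $a=b$. Put $S=\norm{w}^2+2$.

Let $g=2$. If $a=b$, then \eqref{eq:exact} equals $S+w_a^2+(w_a-\xi_r)^2$, which exceeds $S$ because $\xi_r\neq 0$. If $a<b$ are the two rows of $G_k$, the least cost is $S+(\xi_k-\xi_r)^2$. The optimum is $S$, and it requires $k=r$.

Let $g=3$. The difference $w_b-w_a$ is $\theta^{3/2}+O(\theta^2)$ if $b$ is the last row of a group $G_k$ and $a\in\{b-2,b-1\}$, and it is non-positive otherwise. By \eqref{eq:first-order}, an optimal path is of the former kind. If $a=b-1$, then \eqref{eq:exact} is at least $S-2\rho_k>S-2\theta^{3/2}$. If $a=b-2$, the least cost is
\[
S-\xi_k^2-2\rho_k+(\xi_k-\xi_r)^2=S-2\theta^{3/2}+(\xi_k-\xi_r)^2.
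\]
The optimum requires $a=b-2$ and $k=r$. This proves the claim, and we now fix $\theta$.

\medskip\noindent
\emph{Step 2: selecting the column.} Let $H$ be large and let $Y=(0,-1,H,1,0)$. Define
\[
\bar{x}=(H,w,H),
\qquad
\bar{y}=(H,\;Y,\;H,H,H,H,\;Y,\;\ldots,\;H,H,H,H,\;Y,\;H,\ldots,H),
\]
with $N$ copies of $Y$, consecutive copies being separated by four elements $H$. Since $n\geq 9N-2$, the last copy is followed by at least one $H$. Let $i_r$ be the first row of $G_r$ in $\bar{x}$, and let $j_s$ be the middle column of the $s$-th copy of $Y$. Property (i) holds by construction.

Replace $\bar{y}_{j_s}$ by $\xi_r$ and call the $s$-th copy \emph{active}. Call an element \emph{large} if it equals $H$ and \emph{small} otherwise. A point is \emph{mixed} if it aligns a large and a small element. The cost of a path is $H^2$ times its number of mixed points, plus $O(H)$. For large $H$, an optimal path therefore minimizes this number.

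Let $W$ be the interval of columns that a path visits in the rows $2,\ldots,m-1$. The \emph{score} of a set of columns is its number of small elements minus its number of large elements. Every small column outside $W$ and every large column inside $W$ contains a mixed point. If $Z$ is the total number of small columns, the path thus has at least $Z-\operatorname{score}(W)$ mixed points.

A subinterval of the active copy has score at most $5$, a subinterval of another copy has score at most $3$, and a complete separator has score $-4$. If $W$ meets $k\geq 1$ copies, its score is at most $5+3(k-1)-4(k-1)$. If it meets none, its score is negative. So the score is at most $5$, with equality only if $W$ is the active copy.

Consequently, a path has at least $Z-5$ mixed points. Equality holds exactly if $W$ is the active copy and rows $1$ and $m$ do not visit it. These are the paths that follow row $1$ up to the column before the active copy, then align $w$ with $(0,-1,\xi_r,1,0)$, and then follow row $m$. Among them, the optimal paths are those with an optimal middle part. Property (ii) now follows from Step 1.
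\end{proof}

\noindent
\textbf{Proof of Theorem \ref{theorem:sharp}:}\\
Let $\lambda$ be large. We apply Lemma \ref{lemma:gadget} and choose parameters as follows:
\[
\begin{array}{llll}
\text{for (a):} & g=3, & \eta_0=\sqrt{\eps}, & c_r=\lambda\xi_r,\\[0.5ex]
\text{for (b):} & g=2, & \eta_0=\eps/(2\kappa), & c_r=\lambda\xi_r+\kappa/2.
\end{array}
\]
Identify $\R$ with the first coordinate axis of $\F$. Obtain $x$ from $\lambda\bar{x}$ by adding $\kappa$ to the elements in the rows $i_r+1$, $r\in[M]$. By property (i), $\kappa(x)=\kappa$ for large $\lambda$.

Put $\eta=\min\{\eta_0,\,1/(4MN\phi)\}$ and $\omega=2M\eta\phi\leq 1/(2N)$. We call the real intervals of radius $\eta$ around $c_1,\ldots,c_M$ \emph{windows}. The coordinates of $y$ are independent. Each is uniform on the interval of length $1/\phi$ centered at the corresponding coordinate of $\lambda\bar{y}$, with the following exception. The first coordinate of each $y_{j_s}$ has this distribution only with probability $1-\omega$, and with probability $\omega$ it is uniform on the union of the windows. For large $\lambda$ the $M+1$ intervals involved are disjoint, so $y$ is $\phi$-bounded.

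Let $E$ be the event that exactly one of the $N$ exceptional coordinates falls into a window. Then
\[
\Prob(E)=N\omega(1-\omega)^{N-1}\geq\frac{N\omega}{2}=\min\Big\{MN\phi\eta_0,\ \frac14\Big\},
\]
which is at least the asserted bound. It remains to show that $\Gamma(x,y)\leq\eps$ on $E$.

Suppose that the coordinate in column $j=j_s$ falls into the window around $c_r$, and put $i=i_r$. Then $(x,y)/\lambda$ differs from the corresponding pair in property (ii) by at most a constant times $1/\lambda$. There are only $MN$ such pairs. By \eqref{eq:stable}, one sufficiently large $\lambda$ ensures that, everywhere on $E$, every optimal path has $I_{j-1}=\{i\}$ and $I_{j+1}=\{i+g-1\}$. Take an optimal path.

In case (a), the interval $I_j$ contains $i+1$. Adding the point $(i,j)$ if it is absent, or removing it if it is present, gives another warping path. The cost changes by $(x_i-y_j)^2\leq\eta^2\leq\eps$.

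In case (b), the interval $I_j$ can be replaced by either $\{i\}$ or $\{i+1\}$, and one of the two resulting paths is optimal. Let $t$ be the first coordinate of $y_j$. The two costs differ by
\[
\big\lvert\,\norm{x_i-y_j}^2-\norm{x_{i+1}-y_j}^2\big\rvert=2\kappa\abs{t-c_r}\leq 2\kappa\eta\leq\eps.
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{theorem:slice}}

(a) Apply Theorem \ref{theorem:gap} with $y$ uniform on a unit cube and let $\eps\to 0$. Countably many such cubes cover $\F^n$.

\medskip\noindent
(b) Let $p\neq q$, and let $I\neq I'$ be their intervals in the first column $j$ in which they differ. The terms of $C_p-C_q$ that depend on $y_j$ are
\[
\big(\abs{I}-\abs{I'}\big)\norm{y_j}^2-2\Big\langle\sum_{i\in I}x_i-\sum_{i\in I'}x_i,\;y_j\Big\rangle.
\]
If $\abs{I}\neq\abs{I'}$, the quadratic term is non-zero. Otherwise \eqref{eq:intervals} shows that the intervals are $[a,b]$ and $[a+1,b+1]$, and the linear term is non-zero because $x_a\neq x_{b+1}$. So $C_p-C_q$ is a non-zero polynomial in $y$, and its zero set has measure zero \cite{Caron2005}. The set $\cN(x)$ is a finite union of such zero sets.

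\medskip\noindent
(c) Let $x_a=x_b$ with $a<b$. Put $I_1=[1,a]$, $I_3=[b,m]$, and $I_j=\{m\}$ for $j>3$. Both $I_2=[a,b-1]$ and $I_2=[a+1,b]$ satisfy \eqref{eq:intervals}, and the two paths have the same cost for every $y$. \qed

\subsection{Proof of Theorem \ref{theorem:count}}\label{subsec:count}

A \emph{corner} of a warping path is a point between a step $(1,0)$ and a step $(0,1)$, in either order. Removing a corner leaves a warping path. Following \cite{Jain2016}, we call a path without corners \emph{compact}. As shown there, a compact path decomposes into stars. In our terms, cutting the path at its diagonal steps leaves pieces that each lie in one row or in one column, and these pieces are the \emph{stars}. The \emph{center} of a star is the row or column that contains all of its points; for a single point we take the row. The other rows or columns met by the star are its \emph{leaves}. Every row and every column belongs to exactly one star. Let $T_{a,b}\geq 1$ be the number of compact paths in $\cP_{a,b}$.

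\begin{lemma}\label{lemma:tribonacci}
For $L\geq 2$ we have $\tau^{2L-6}/L^2\leq T_{L,L}\leq\tau^{2L}$.
\end{lemma}

\begin{proof}
Compact paths correspond to sequences of stars of shapes $1\times 1$, $k\times 1$, and $1\times k$ with $k\geq 2$. The numbers $t_L=\sum_{a+b=L}T_{a,b}$, with $t_0=1$, therefore have the generating function
\[
\Big(1-s^2-\frac{2s^3}{1-s}\Big)^{-1}=\frac{1-s}{1-s-s^2-s^3}.
\]
So $t_2=1$, $t_3=2$, $t_4=3$, and $t_L=t_{L-1}+t_{L-2}+t_{L-3}$ for $L\geq 5$. By induction, $\tau^{L-3}\leq t_L\leq\tau^L$ for $L\geq 2$. The upper bound follows from $T_{L,L}\leq t_{2L}$. For the lower bound, choose $a+b=L$ with $T_{a,b}\geq t_L/L$. Joining paths by a diagonal step gives $T_{L,L}\geq T_{a,b}T_{b,a}=T_{a,b}^2$.
\end{proof}

The lower bound on $D^*$ rests on the fact that, for rapidly increasing time series, the optimal path can be prescribed through the relative order of the elements alone. Given a compact path $p\in\cP_{a,b}$, arrange its $a$ rows and $b$ columns in a single list. We proceed star by star along $p$, and within a star we list first the center and then the leaves in increasing order. The resulting linear order $\prec_p$ extends the natural order of the rows and the natural order of the columns.

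\begin{lemma}\label{lemma:order}
Let $p\in\cP_{a,b}$ be compact. Suppose that the elements of $x\in\R^a$ and $y\in\R^b$ are positive and that each is at least twice its predecessor in the order $\prec_p$. Then $\cP_*(x,y)=\{p\}$.
\end{lemma}

\begin{proof}
We use a dual certificate of the kind that is standard for edge covers. For a row or column $\alpha$, let $z_\alpha$ be the corresponding element and let $c(\alpha)$ be the center of its star. Put $\psi_\alpha=(z_\alpha-z_{c(\alpha)})^2$. Then $0\leq\psi_\alpha<z_\alpha^2$, and $\psi$ vanishes on centers.

Consider a point of $[a]\times[b]$, and denote its row and column by $\alpha$ and $\beta$ in such a way that $\beta\prec_p\alpha$. If the point lies on $p$, then $\beta=c(\alpha)$ and its local cost is $\psi_\alpha+\psi_\beta$. Otherwise $\alpha$ and $\beta$ belong to different stars. Then $z_\alpha\geq z_{c(\alpha)}\geq 2z_\beta$, and
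\[
(z_\alpha-z_\beta)^2\geq(z_\alpha-z_{c(\alpha)})^2+(z_{c(\alpha)}-z_\beta)^2\geq\psi_\alpha+z_\beta^2>\psi_\alpha+\psi_\beta.
\]
Every warping path $q$ meets all rows and all columns. Hence $C_q\geq\sum_\alpha\psi_\alpha=C_p$, and equality requires $q\subseteq p$. Each point of $p$ is the only point of $p$ in some leaf, so $q\subseteq p$ implies $q=p$.
\end{proof}

Orders that agree on their overlap can be merged. This allows us to prescribe a whole chain of optimal paths.

\begin{lemma}\label{lemma:chain}
Let $\ell_1,\ldots,\ell_k\geq 1$, and let $p_s\in\cP_{\ell_s,\ell_{s+1}}$ be compact for $1\leq s<k$. Then there are $w^s\in\R^{\ell_s}$, with all their elements pairwise distinct, such that $\cP_*(w^s,w^{s+1})=\{p_s\}$ for all $s<k$.
\end{lemma}

\begin{proof}
We construct a linear order on the positions of $w^1,\ldots,w^k$ that extends every $\prec_{p_s}$. Start with the natural order on the positions of $w^1$. Suppose that the positions of $w^1,\ldots,w^s$ have been ordered, with those of $w^s$ in their natural order. In $\prec_{p_s}$, the positions of $w^{s+1}$ form maximal consecutive runs. Insert each run immediately after the position of $w^s$ that precedes it in $\prec_{p_s}$, or at the very beginning if there is none. The new order extends both the old order and $\prec_{p_s}$. At the end, give the $r$-th position the value $2^r$ and apply Lemma \ref{lemma:order}.
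\end{proof}

\noindent
\textbf{Proof of Theorem \ref{theorem:count}:}\\
\emph{Upper bound.} Let $(x,y)\in\cN^*$. Suppose that an optimal path $p$ has a corner $(i,j)$, and let $q$ be obtained by removing it. Optimality of $p$ forces $x_i=y_j$. So $(x,y)$ lies in $\cZ_{pq}=\{x_i=y_j\}$, and there are at most $n^2$ sets of this form. If no optimal path has a corner, then $(x,y)\in\cZ_{pq}$ for two compact paths $p$ and $q$. By Lemma \ref{lemma:tribonacci},
\[
D^*\leq\binom{T_{n,n}}{2}+n^2\leq\tau^{4n}.
\]

\medskip\noindent
\emph{Lower bound.} Since $D^*\geq 1$, we may assume $n\geq 9$. Put $L=\lfloor\sqrt{n}\rfloor$ and
\[
\ell_1=\ell_{2L}=1,\qquad
\ell_2=\ell_{2L-1}=n-L^2+L-1,\qquad
\ell_3=\cdots=\ell_{2L-2}=L.
\]
A \emph{chain} is a choice of compact paths $p_s\in\cP_{\ell_s,\ell_{s+1}}$ for $1\leq s<2L$. By Lemma \ref{lemma:tribonacci} and $L^2\geq n-2\sqrt{n}$, the number of chains is at least
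\[
T_{L,L}^{\,2L-5}\geq\tau^{4n-O(\sqrt{n}\log n)}.
\]
We show in three steps that every chain requires a zero set of its own.

\medskip\noindent
\emph{Step 1: two routes.} Fix a chain and take $w^1,\ldots,w^{2L}$ from Lemma \ref{lemma:chain}. For real parameters $\theta$, $\alpha_k$, and $\beta_k$, define
\begin{align*}
x&=(\theta w^1,\ \alpha_1,\ \theta w^3,\ \alpha_2,\ \ldots,\ \theta w^{2L-1},\ \alpha_L),\\
y&=(\beta_1,\ \theta w^2,\ \beta_2,\ \theta w^4,\ \ldots,\ \beta_L,\ \theta w^{2L}).
\end{align*}
Both time series have length $n$. If $d>1$, we place their elements on the first coordinate axis. Each consists of the $2L$ segments displayed. Let \emph{box} $(r,s)$ be the set of points whose row lies in segment $r$ of $x$ and whose column lies in segment $s$ of $y$. The boxes $(1,1)$ and $(2L,2L)$ are the two end points of every warping path.

First let $\theta=0$ and $\alpha_k=\beta_k=1$ for all $k$. A point of box $(r,s)$ then has local cost $0$ if $r+s$ is odd and $1$ otherwise. Every path costs at least $2$, with equality exactly if all its inner points lie in boxes with $r+s$ odd. A step between two different boxes of this kind increases both $r$ and $s$ by one. It therefore leads from the last point of one box to the first point of the next. So the optimal paths are those that, between the two end points, take one of the routes
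\[
\text{A: } (1,2),(2,3),\ldots,(2L-1,2L),
\qquad
\text{B: } (2,1),(3,2),\ldots,(2L,2L-1),
\]
crossing each box along an arbitrary warping path of that box. By \eqref{eq:stable}, every optimal path takes one of these routes for all nearby values of the parameters.

\medskip\noindent
\emph{Step 2: a tie between exactly two paths.} Route A aligns $\theta w^s$ with $\theta w^{s+1}$ for odd $s$, and $\alpha_k$ with $\beta_{k+1}$. Route B aligns $\theta w^{s+1}$ with $\theta w^s$ for even $s$, and $\alpha_k$ with $\beta_k$. For $\theta>0$, route A thus has a unique cheapest path $p$, which uses the $p_s$ with odd $s$. Likewise route B has a unique cheapest path $q$, which uses the transposes of the $p_s$ with even $s$. Let $S_A$ and $S_B$ be the sums of $C_{p_s}(w^s,w^{s+1})$ over odd and even $s$, respectively. Both are positive. Choose a small $\theta>0$, put
\[
\alpha_1=1+\theta\sqrt{S_B},\qquad\beta_1=\alpha_1+\theta\sqrt{S_A},
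\]
and keep all other $\alpha_k$ and $\beta_k$ equal to $1$. Apart from the common end points, $p$ and $q$ both cost $\theta^2(S_A+S_B)$. The resulting pair $z_0=(x,y)$ has $\cP_*(z_0)=\{p,q\}$.

\medskip\noindent
\emph{Step 3: the zero set is indispensable.} Regard $Q=C_q-C_p$ as a polynomial on $\F^n\times\F^n$, and let $t$ be the first coordinate of $y_1$. The element $y_1$ occurs in $Q$ only through $\norm{x_2-y_1}^2$, and $x_n$ occurs only through $\norm{x_n-y_{n-1}}^2$. Both terms have a positive sign. Hence $Q$ is positive definite on the plane on which all coordinates vanish except $t$ and the first coordinate of $x_n$. A product of two real linear forms has a non-trivial zero on every plane. So $Q$ is irreducible over $\R$.

At $z_0$ we have $\partial Q/\partial t=2\theta\sqrt{S_A}\neq 0$. Near $z_0$, the set $\cZ_{pq}$ is therefore a graph over an open set $U$ in the space of the coordinates other than $t$. By \eqref{eq:stable}, one of $p$ and $q$ is optimal at every pair near $z_0$, and on the graph their costs agree. After shrinking $U$, the graph is contained in $\cN^*$.

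Let $Q_1,\ldots,Q_{D^*}$ be cost differences of distinct paths whose zero sets cover $\cN^*$. They are non-zero quadratic forms, and their product $\Pi$ vanishes on the graph. Suppose that $Q$ does not divide $\Pi$. By Gauss's lemma, $Q$ and $\Pi$ are then coprime as polynomials in $t$ over the field of rational functions in the other coordinates. After clearing denominators, we find polynomials $G$ and $G'$ such that $GQ+G'\Pi$ is non-zero and does not involve $t$. This polynomial vanishes on the open set $U$, which is impossible. So the irreducible form $Q$ divides some $Q_k$, and $Q_k$ is a non-zero scalar multiple of $Q$.

Finally, the coefficient of $\langle x_i,y_j\rangle$ in $Q$ is non-zero if and only if $(i,j)$ lies on exactly one of $p$ and $q$. The two routes use different boxes, so these points determine every $p_s$. Different chains thus give non-proportional forms $Q$, and $D^*$ is at least the number of chains. \qed

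\medskip\noindent
\textbf{Proof of Remark \ref{remark:count}:}\\
Step 2 gives the lower bound. For the upper bound, suppose that $\cP_*(x,y)=\{p,q\}$ and that $p$ has a corner. Removing a corner preserves optimality. Hence $q$ arises from $p$ by removing this corner, and $q$ is compact. A compact path admits at most $2n$ insertions of a corner. The number of pairs is therefore at most $\binom{T_{n,n}}{2}+2nT_{n,n}\leq\tau^{4n}$. \qed

\begin{thebibliography}{99}

\bibitem{Banderier2005}
C.~Banderier and S.~Schwer.
\newblock Why Delannoy numbers?
\newblock \emph{Journal of Statistical Planning and Inference}, 135(1):40--54, 2005.

\bibitem{Beier2006}
R.~Beier and B.~V\"ocking.
\newblock Typical properties of winners and losers in discrete optimization.
\newblock \emph{SIAM Journal on Computing}, 35(4):855--881, 2006.

\bibitem{Bringmann2015}
K.~Bringmann and M.~K\"unnemann.
\newblock Quadratic conditional lower bounds for string problems and dynamic time warping.
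\newblock \emph{IEEE Symposium on Foundations of Computer Science}, 79--97, 2015.

\bibitem{Caron2005}
R.~Caron and T.~Traynor.
\newblock The zero set of a polynomial.
\newblock \emph{WSMR Report}, University of Windsor, 2005.

\bibitem{Cuturi2017}
M.~Cuturi and M.~Blondel.
\newblock Soft-DTW: a differentiable loss function for time-series.
\newblock \emph{International Conference on Machine Learning}, 2017.

\bibitem{Jain2016}
B.~Jain and D.~Schultz.
\newblock On the existence of a sample mean in dynamic time warping spaces.
\newblock \emph{arXiv preprint}, arXiv:1610.04460, 2016.

\bibitem{Jain2017}
B.~Jain and D.~Schultz.
\newblock Optimal warping paths are unique for almost every pair of time series.
\newblock \emph{arXiv preprint}, arXiv:1705.05681, 2017.

\bibitem{Jain2018}
B.~Jain and D.~Schultz.
\newblock Asymmetric learning vector quantization for efficient nearest neighbor classification in dynamic time warping spaces.
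\newblock \emph{Pattern Recognition}, 76:349--366, 2018.

\bibitem{Mulmuley1987}
K.~Mulmuley, U.V.~Vazirani, and V.V.~Vazirani.
\newblock Matching is as easy as matrix inversion.
\newblock \emph{Combinatorica}, 7(1):105--113, 1987.

\bibitem{Petitjean2011}
F.~Petitjean, A.~Ketterlin, and P.~Gan\c{c}arski.
\newblock A global averaging method for dynamic time warping, with applications to clustering.
\newblock \emph{Pattern Recognition}, 44(3):678--693, 2011.

\bibitem{Sakoe1978}
H.~Sakoe and S.~Chiba.
\newblock Dynamic programming algorithm optimization for spoken word recognition.
\newblock \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 26(1):43--49, 1978.

\bibitem{Schultz2018}
D.~Schultz and B.~Jain.
\newblock Nonsmooth analysis and subgradient methods for averaging in dynamic time warping spaces.
\newblock \emph{Pattern Recognition}, 74:340--358, 2018.

\bibitem{Sharir1995}
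M.~Sharir and P.K.~Agarwal.
\newblock \emph{Davenport--Schinzel Sequences and Their Geometric Applications}.
\newblock Cambridge University Press, 1995.

\bibitem{Spielman2004}
D.A.~Spielman and S.-H.~Teng.
\newblock Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time.
\newblock \emph{Journal of the ACM}, 51(3):385--463, 2004.

\end{thebibliography}

\end{document}
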